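# The Sharp Number of Intervals in Optimal Actuator Locations for Degenerate Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the actuator location problem of Liu, Wu and Yang for the equation $y_t=(x^\alpha y_x)_x$ on $(0,1)$, with $0\le\alpha<2$ and no potential. A set of prescribed measure is to minimize the worst-case norm of a control that brings the state close to a target. Suppose that the control stops a time $\delta>0$ before the final time. For nontrivial targets in a ball of the energy space, the optimal location consists of at most $C/\delta$ intervals. Our main result is the converse: every admissible union of at most $c/\delta$ intervals in a fixed compact subset of $(0,1)$ is the unique optimal location for some target in a ball independent of $\delta$. When $\delta=0$, every admissible density with compact support in $(0,1)$ is the unique relaxed optimum for some target. The existence and structure theorem stated by Liu, Wu and Yang for $\delta=0$ therefore needs a positive $\delta$.

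## 1. Introduction

Parabolic equations whose diffusion vanishes at the boundary arise in models of climate, boundary layers and population genetics. Their controllability has been studied extensively; see [3]. Once controllability is known, one may ask where the actuator should be placed, and how complicated the best location can be.

For the heat equation, Münch and Periago [12] gave numerical evidence that the best support of a null control need not exist. Guo, Xu and Yang [7] characterized relaxed optimal locations through a zero-sum game. Privat, Trélat and Zuazua proved that optimal sensors have finitely many components for parabolic equations with random data [15]. They also constructed smooth data for the wave equation whose optimal set is of Cantor type [14]. Optimal observation in large time is treated in [10], and recent work on other actuator criteria includes [1, 18].

Liu, Wu and Yang [9] considered approximate control of a degenerate equation, with the worst initial state in the unit ball. Their main theorem states that an optimal location exists and is an upper level set of an analytic function. This suggests looking for more structure, such as a bound on the number of intervals or a restriction on their positions.

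We determine how far such improvements can go when the potential is zero. The answer depends on the time $\delta$ between the end of the control and the final time. For targets of bounded energy there are at most $C/\delta$ intervals. Conversely, any $c/\delta$ intervals with the right total length can be prescribed exactly, provided that they stay in a fixed compact subset of $(0,1)$. The worst-case number is thus of order $\delta^{-1}$, much larger than the order $\delta^{-1/2}$ suggested by the diffusion length. For $\delta=0$, which is the case written in [9], no structure remains away from the endpoints, and existence can fail. To our knowledge, the earlier works contain neither a sharp count nor a converse of this kind.

The existence argument for $\delta>0$ follows [7, 9, 15], and counting level points through complex growth is classical; see [8]. The new part is the construction of a solution whose time-integrated square has a prescribed level set. It uses a Littlewood–Paley square function, a Bochner identity, and a Cauchy kernel with an exponential weight in the spirit of [2]. We borrow the use of functions holomorphic in a rhombus from the study of reachable states [4, 17].

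Section 2 states the problem and the results. Section 3 reduces them to a question about level sets, which is solved in Section 4. Section 5 completes the proofs.

## 2. Problem formulation and main results

Let $\Omega=(0,1)$ and $\alpha\in[0,2)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$. Let $Av=(x^\alpha v_x)_x$ be the negative self-adjoint operator with boundary conditions
$$v(1)=0,\qquad v(0)=0\ \text{ if }\alpha<1,\qquad (x^\alpha v_x)(0)=0\ \text{ if }\alpha\ge1 .$$
The energy space $V=\mathcal D((-A)^{1/2})$ has norm $\|v\|_V=\|x^{\alpha/2}v_x\|$ and is compactly embedded in $L^2(\Omega)$.

Fix $0<\tau<T$, $\epsilon\in[0,1)$, $\lambda\in(0,1)$ and $\varepsilon_0>0$. All constants may depend on these numbers and on $\alpha$. Put $\Omega_1=(\epsilon,1)$ and
$$W=\{\omega\subset\Omega_1 \text{ measurable}:|\omega|=\lambda|\Omega_1|\},\qquad \mathcal B=\Big\{\beta\in L^\infty(\Omega_1;[0,1]):\int_{\Omega_1}\beta\,dx=\lambda|\Omega_1|\Big\}.$$
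Densities are extended by zero, and sets are identified up to null sets. For $\delta\in[0,\tau]$ and $\beta\in\mathcal B$, consider
$$y_t-Ay=\mathbf 1_{(\tau-\delta,\,T-\delta)}(t)\sqrt{\beta(x)}\,f(x,t),\qquad y(0)=y_0 .$$
Given a target $y_d\in L^2(\Omega)$, set
$$N(\beta)=\sup_{\|y_0\|\le1}\ \inf\big\{\|f\|_{L^2(\Omega\times(0,T))}:\|y(T)-y_d\|\le\varepsilon_0\big\}.$$
The classical and relaxed problems are
$$(\mathbf{OP}_\delta)\quad\inf_{\omega\in W}N(\mathbf 1_\omega),\qquad\qquad(\mathbf{ROP}_\delta)\quad\inf_{\beta\in\mathcal B}N(\beta).$$
To exclude the trivial case $N\equiv0$, we use the assumption
$$(\mathbf H)\qquad\|e^{TA}y_0-y_d\|>\varepsilon_0\quad\text{for some }y_0\text{ with }\|y_0\|\le1 .$$
For $\epsilon>0$ and $\alpha>0$, problem $(\mathbf{OP}_0)$ is the problem of [9] with potential $a=0$.

**Theorem 2.1.** *Let $0<\delta\le\tau$.*

*(i) Under $(\mathbf H)$, problem $(\mathbf{OP}_\delta)$ has a unique solution, and it is a union of at most $C/\delta$ intervals. The constant $C$ is independent of $\delta$ and uniform for $y_d$ in bounded subsets of $V$.*

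*(ii) For every compact interval $K\subset\Omega$ there are $c,R>0$, independent of $\delta$, with the following property. If $\omega\in W$ is contained in $K$ and is a union of at most $c/\delta$ intervals, then $\omega$ is the unique solution of $(\mathbf{OP}_\delta)$ for some target satisfying $(\mathbf H)$ and $\|y_d\|_V\le R$.*

Taking $K\subset\Omega_1$ with $|K|>\lambda|\Omega_1|$ gives the sharp order.

**Corollary 2.2.** *Fix $R$ large enough. Among targets satisfying $(\mathbf H)$ and $\|y_d\|_V\le R$, the largest number of intervals in the solution of $(\mathbf{OP}_\delta)$ lies between two positive multiples of $1/\delta$.*

**Theorem 2.3.** *Let $\delta=0$.*

*(i) Every $\beta\in\mathcal B$ with compact support in $\Omega$ is the unique solution of $(\mathbf{ROP}_0)$ for some $y_d\in V$ satisfying $(\mathbf H)$. For this target, $(\mathbf{OP}_0)$ has the unique solution $\omega$ if $\beta=\mathbf 1_\omega$. It has no solution if $\beta$ is not a characteristic function.*

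*(ii) Under $(\mathbf H)$, every solution of $(\mathbf{ROP}_0)$ vanishes near $x=1$.*

*Thus, for $\epsilon>0$, the relaxed optima that occur under $(\mathbf H)$ are exactly the elements of $\mathcal B$ that vanish near $x=1$.*

**Remark 2.4.** Theorem 2.3 contradicts both assertions of [9, Theorem 2.5], as stated in the arXiv version. An optimal location may fail to exist, and it may be a Cantor set of positive measure. The step that fails is the analyticity in [9, Lemma 5.1], whose proof replaces $t$ by $T-t$ without changing the time interval. Theorem 2.1(i) recovers the intended conclusion for $a=0$ and $\delta>0$.

**Remark 2.5.** The targets we construct satisfy the inequality in $(\mathbf H)$ for every $y_0$ in the unit ball. In Theorem 2.1(ii) the target depends on $\omega$ and $\delta$. We do not claim that a single target attains the order $1/\delta$.

## 3. Auxiliary conclusions

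Put $\ell=2/(2-\alpha)$, $r=\ell x^{1/\ell}\in(0,\ell)$ and $p(r)=(r/\ell)^{\ell-1}$. Then
$$dx=p\,dr,\qquad A=p^{-1}\partial_r\,p\,\partial_r=\partial_r^2+\frac{\ell-1}{r}\,\partial_r .$$
From now on, functions and sets are written in the variable $r$, and a prime denotes $\partial_r$. The $L^1$ and $L^2$ norms always refer to $dx$.

The normalized eigenfunctions of $-A$ are $\phi_k=c_kr^{1-\ell/2}\mathrm J_\nu(\mu_kr)$, with eigenvalues $\mu_k^2$; see [6, 11]. Here $\nu=|1-\ell/2|$, and $\ell\mu_k$ is the $k$-th positive zero of the Bessel function $\mathrm J_\nu$. One has $\mu_k\asymp k$ and $c_k\asymp k^{1/2}$.

We use two standard Bessel estimates [13, §§10.14, 10.17]. With $\gamma=\max(2-\ell,0)$, the function $z^{-\gamma}\phi_k(z)$ is entire, and
$$|z^{-\gamma}\phi_k(z)|\le Ck^{\nu+1/2}e^{\mu_k|\operatorname{Im}z|}.\tag{3.1}$$
Replacing $\mathrm J_\nu$ by the first Hankel function gives a function $\phi_k^+$, holomorphic in the right half-plane, such that
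$$\phi_k(r)=\operatorname{Re}\phi_k^+(r),\qquad|\phi_k^+(r+iy)|\le Ce^{-\mu_ky}\tag{3.2}$$
for $r$ in a compact subset of $(0,\ell)$ and $0\le y\le1$. By (3.1), $e^{tA}\eta$ is analytic in $\Omega$ for $t>0$. The kernel of $e^{tA}$ is continuous, and it is positive by the maximum principle.

Set $S=T-\tau$, $E=e^{TA}$ and
$$G_\delta(\eta)=\int_\delta^{S+\delta}(e^{tA}\eta)^2dt,\qquad\Lambda_\beta=\int_\delta^{S+\delta}e^{tA}\beta e^{tA}dt .$$
Then $\langle\Lambda_\beta\eta,\eta\rangle=\int\beta G_\delta(\eta)\,dx$. If $\eta\ne0$, analyticity gives $G_\delta(\eta)>0$ almost everywhere. Hence $\Lambda_\beta$ is positive definite and the reachable states are dense. Fenchel–Rockafellar duality, followed by maximization over $y_0$, gives the formula of [9, (4.1)]:
$$\tfrac12N(\beta)^2=-\inf_{\eta\in L^2}J(\beta,\eta),\qquad J(\beta,\eta)=\tfrac12\langle\Lambda_\beta\eta,\eta\rangle-\|E\eta\|-\langle y_d,\eta\rangle+\varepsilon_0\|\eta\|.\tag{3.3}$$

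**Lemma 3.1.** *(i) For every compact $Y\subset L^2(\Omega)$ and every $\theta>0$ there is $C$ such that*
$$|\langle w,h\rangle|+\|Eh\|\le\theta\|h\|+C\langle\Lambda_\beta h,h\rangle^{1/2}$$
*for all $w\in Y$, $h\in L^2(\Omega)$, $\beta\in\mathcal B$ and $\delta\in[0,\tau]$.*

*(ii) Problem $(\mathbf{ROP}_\delta)$ has a solution, and its value equals that of $(\mathbf{OP}_\delta)$.*

*Proof.* The set $\mathcal B$ is compact and metrizable in the weak star topology. Since $e^{tA}$ is compact for $t>0$, dominated convergence shows that $\Lambda_\beta$ depends continuously on $(\beta,\delta)$ in operator norm.

If (i) fails, there are $w_j,\beta_j,\delta_j$ and unit vectors $h_j$ for which the quadratic form tends to zero while the left side exceeds $\theta$. Along a subsequence, $(w_j,\beta_j,\delta_j)$ converges and $h_j\rightharpoonup h$. Positive definiteness of the limit operator gives $h=0$. The left side then tends to zero, a contradiction.

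By (i), $J(\beta,\eta)\ge\frac{\varepsilon_0}2\|\eta\|-C$. Since $J(\beta,0)=0$, the infimum in (3.3) may be restricted to a closed ball $\mathcal K$ independent of $\beta$. Thus $N$ is weak star continuous. The functions $\mathbf 1_\omega$ with $\omega\in W$ are weak star dense in $\mathcal B$, and (ii) follows. ∎

**Lemma 3.2.** *Assume $(\mathbf H)$. There is a probability measure $\pi$ on $\mathcal K$ such that*
$$0<\varepsilon_0\|\eta\|\le\|E\eta\|+\langle y_d,\eta\rangle\quad\text{for }\pi\text{-almost every }\eta,\tag{3.4}$$
*and every solution of $(\mathbf{ROP}_\delta)$ maximizes $\int\beta H\,dx$ over $\mathcal B$, where $H=\int G_\delta(\eta)\,d\pi(\eta)$.*

*Proof.* Give $\mathcal K$ its weak topology. It is compact and metrizable, and $J(\beta,\cdot)$ is bounded and lower semicontinuous on it. The function $\int J(\beta,\eta)\,d\pi$ is therefore affine and continuous in $\beta$, and affine and lower semicontinuous in $\pi$. Both variables range over compact convex sets.

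Sion's minimax theorem [16] allows the maximum and minimum to be exchanged. It gives $\pi$ with $\int J(\beta,\eta)\,d\pi\le-\frac12(\min N)^2$ for all $\beta$. If $\beta$ is optimal, (3.3) gives the reverse inequality. So $\beta$ maximizes $\int\beta H\,dx$, and $J(\beta,\eta)=-\frac12(\min N)^2<0$ for $\pi$-almost every $\eta$. This implies (3.4). ∎

The next lemma produces a target from a level set. Its point is that the nonconvex term in $J$ can be controlled uniformly in $\beta$ and $\delta$.

**Lemma 3.3.** *For every $R_0$ there is $R$ with the following property. Let $\delta\in[0,\tau]$, $\|w\|=1$ and $\|w\|_V\le R_0$. Suppose that $\beta$ maximizes $\int\beta G_\delta(w)\,dx$ over $\mathcal B$. Then $\beta$ solves $(\mathbf{ROP}_\delta)$ for a target satisfying $(\mathbf H)$ and $\|y_d\|_V\le R$. Any other solution $\tilde\beta$ maximizes the same integral and satisfies $\Lambda_{\tilde\beta}w=\Lambda_\beta w$.*

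*Proof.* The admissible vectors $w$ form a compact set $Y$. On this set $\|Ew\|$ is bounded below, and so is $\langle\Lambda_\beta w,w\rangle$, by Lemma 3.1. For $M>0$, put
$$e=Ew/\|Ew\|,\qquad y_d=M\Lambda_\beta w+\varepsilon_0w-Ee .$$
Writing $\eta=Mw+h$, we have
$$J(\beta,\eta)-J(\beta,Mw)=\tfrac12\langle\Lambda_\beta h,h\rangle+\varepsilon_0\big(\|\eta\|-\langle w,\eta\rangle\big)-\big(\|E\eta\|-\langle e,E\eta\rangle\big).$$
The two brackets satisfy
$$\|\eta\|-\langle w,\eta\rangle\ge\frac{\|h\|^2-\langle w,h\rangle^2}{2(M+\|h\|)},\qquad\|E\eta\|-\langle e,E\eta\rangle\le\min\Big(2\|Eh\|,\frac{\|Eh\|^2}{2M\|Ew\|}\Big).$$
Hence $(M+\|h\|)\big(J(\beta,\eta)-J(\beta,Mw)\big)$ is at least
$$\frac M2\langle\Lambda_\beta h,h\rangle+\frac{\varepsilon_0}2\|h\|^2-C\|h\|\big(|\langle w,h\rangle|+\|Eh\|\big).$$
By Lemma 3.1, this is nonnegative when $M$ is large in terms of $R_0$. For every $\tilde\beta\in\mathcal B$ we then have
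$$\inf J(\tilde\beta,\cdot)\le J(\tilde\beta,Mw)\le J(\beta,Mw)=\inf J(\beta,\cdot).$$
So $\beta$ is optimal. If $\tilde\beta$ is also optimal, both inequalities are equalities. Subtracting the two Euler–Lagrange equations at $Mw$ gives $\Lambda_{\tilde\beta}w=\Lambda_\beta w$.

For $M$ large and $\|y_0\|\le1$ we also have
$$\langle y_d-Ey_0,w\rangle\ge\varepsilon_0+M\langle\Lambda_\beta w,w\rangle-2>\varepsilon_0,$$
which gives $(\mathbf H)$. Finally, $\|e^{tA}\|_{L^2\to V}\le t^{-1/2}$ yields the bound on $\|y_d\|_V$. ∎

Write $G=G_0$. For $v\in L^2(\Omega)$ and $u(t)=e^{tA}v$, define
$$Q(v)=u(S)^2+2\int_0^Su_r^2\,dt .$$
Integrating $(u^2)_t=A(u^2)-2u_r^2$ in space and time, and using the boundary conditions, gives
$$p(r)\,G(v)'(r)=\int_0^r\big(Q(v)-v^2\big)p\,ds,\qquad\int_\Omega Q(v)\,dx=\|v\|^2.\tag{3.5}$$
The same identities hold for the associated symmetric bilinear forms $G(v,w)$ and $Q(v,w)$.

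## 4. The prescribed level set problem

This section proves the following proposition.

**Proposition 4.1.** *For every compact interval $K\subset\Omega$ there are $c,C>0$ with the following property. Let $0<\delta\le\tau$, and let $\omega\subset K$ be a nonempty union of at most $c/\delta$ open intervals with disjoint closures. Then there are $\eta\in V$ and $G_*\in\mathbb R$ such that*
$$\|\eta\|\ge c,\qquad\|\eta\|_V\le C,\qquad\{G_\delta(\eta)>G_*\}=\omega .$$

By (3.5), $AG(v)=Q(v)-v^2$. We first make $G(v)$ constant on an interval by solving $v=\sqrt{Q(v)}$ there. We then perturb this equation, so that $G(v)$ oscillates in the required way and $v$ is exponentially close to $e^{\delta A}\eta$ with $\eta$ bounded.

### 4.1. Functions holomorphic in a rhombus

Choose compact intervals
$$K\subset K_1\subset I\subset I_0\subset I_1\subset I_2\subset I_3\subset(0,\ell),$$
each in the interior of the next. Write $I=[r_-,r_+]$, let $r_0$ be its midpoint, and put $d(r)=\operatorname{dist}(r,\mathbb R\setminus I)$. For $0<\kappa\le1/200$, let
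$$D=\{r+iy:r\in I,\ |y|\le\kappa d(r)\}.$$

For $L=\mathbb R$ or $L=I_3$, let $X^k(L)$ consist of the functions on $L\cup D$ that are real and $C^k$ on $L$, are holomorphic inside $D$, and have bounded continuous derivatives up to order $k$ on $L\cup D$. The norm $|f|_{k,L}$ is the largest supremum of these derivatives. We abbreviate $|f|_k=|f|_{k,I_3}$.

Let $X_0^k$ be the subspace of $X^k(\mathbb R)$ of functions vanishing on $\mathbb R\setminus I_3$. The embedding $X_0^3\subset X_0^2$ is compact. A smooth function that is constant on $I$ is extended to $D$ by that constant.

Let $\Gamma_t$ be convolution on $\mathbb R$ with $(4\pi t)^{-1/2}e^{-r^2/4t}$. For bounded $t>0$, uniformly in $\kappa$,
$$|\Gamma_tf|_{k+j,\mathbb R}\le Ct^{-j/2}|f|_{k,\mathbb R},\qquad|\Gamma_tf-f|_{k,\mathbb R}\le Ct^{1/2}|f|_{k+1,\mathbb R}.\tag{4.1}$$
To see this at a nonreal point $z=r+iy\in D$, move the integration to the path $\zeta(s)=s+iy\,d(s)/d(r)$. This path lies in $\mathbb R\cup D$ and passes through $z$. On it, $\operatorname{Re}(z-\zeta)^2\ge\frac12(r-s)^2$ and $|z-\zeta|\le2|r-s|$. The usual estimates on the real line therefore apply.

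**Lemma 4.2.** *Let $v\in X_0^2$, $u=e^{tA}v$ and $Q=Q(v)$. Uniformly in $\kappa$,*
$$|Q|_1\le C|v|_1^2,\qquad|Q|_2\le C|v|_1^{3/2}|v|_2^{1/2},\qquad|Q|_3\le C|v|_2^2.\tag{4.2}$$
*Moreover,*
$$AQ=4u_r(S)^2+2u(S)Au(S)+4\int_0^S\Big(u_{rr}^2+\frac{\ell-1}{r^2}u_r^2\Big)dt-2(v')^2.\tag{4.3}$$

*Proof.* Take $\psi\in C_c^\infty(0,\ell)$ equal to one near $I_3$. Then $U=\psi p^{1/2}u$ solves $U_t=U_{rr}+bU+F$ on $\mathbb R$. Here $b$ is a cutoff of $-(p^{1/2})''/p^{1/2}$, and $F$ is supported in $\operatorname{supp}\psi'$.

Near that support, $u$ extends by zero to a solution for negative times. Interior parabolic regularity gives $|F(t)|_{j,\mathbb R}\le C_j\|v\|$. By (4.1), the Picard iterates for
$$U(t)=\Gamma_tU(0)+\int_0^t\Gamma_{t-s}(bU+F)(s)\,ds$$
converge uniformly on $[0,S]\times(\mathbb R\cup D)$, and $|U(t)|_{0,\mathbb R}\le C|v|_0$. For $k=1,2$, the same formula gives
$$|U(t)|_{j+1,\mathbb R}\le Ct^{-(j+1-k)_+/2}|v|_k+C\int_0^t(t-s)^{-1/2}\big(|U(s)|_{j,\mathbb R}+\|v\|\big)ds .$$
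Taking $j=0,1,2$ in turn, we obtain
$$|u(t)|_j\le Ct^{-(j-k)_+/2}|v|_k\qquad(j\le3,\ k=1,2).\tag{4.4}$$
Also, (3.1) gives $|u(S)|_j\le C_j\|v\|_{L^1}$ for every $j$.

The first bound in (4.2) follows directly. Geometric means of the two cases of (4.4) give
$$|u|_2^2+|u|_1|u|_3\le Ct^{-3/4}|v|_1^{3/2}|v|_2^{1/2},$$
which proves the second. Next, integrating
$$A(u_r^2)=(u_r^2)_t+2u_{rr}^2+2(\ell-1)r^{-2}u_r^2$$
in time gives (4.3). This identity extends to $D$ by analytic continuation. Since $|u|_2|u|_3\le Ct^{-1/2}|v|_2^2$, it yields $|AQ|_1\le C|v|_2^2$, and hence the third bound. ∎

### 4.2. The flat problem

Choose $\chi=\cos\vartheta$, with $\vartheta$ smooth and $0\le\vartheta\le\pi/2$, such that $\chi=1$ on $I_0$ and $\chi=0$ outside $I_1$. Choose smooth functions $g_-,g_+\ge0$ with $\|g_\pm\|=1$, supported in $I_0$ to the left and to the right of $I$, respectively. For $\sigma\in[0,1]$, put $g_\sigma=\sqrt\sigma\,g_-+\sqrt{1-\sigma}\,g_+$ and
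$$\Phi(v,\sigma)=\chi\sqrt{Q(v)+g_\sigma^2},\qquad\Sigma(v)=\int_0^{r_0}(1-\chi^2)Q(v)\,p\,dr,\qquad\mathcal F=(\Phi,\Sigma).$$

Let $k_0>0$ be the minimum on $I_3\times I_3$ of the kernel of $e^{SA}$, and let $c_0=\frac12k_0\min_\pm\|g_\pm\|_{L^1}$. Define the bounded open set
$$\mathcal U=\{(v,\sigma)\in X_0^2\times(0,1):|v|_2<R_1,\ e^{SA}v>c_0\text{ on }I_3\}.$$
On $\overline{\mathcal U}$ we have $Q\ge c_0^2$ on $I_3$. If $\kappa R_1^2$ is small, (4.2) gives $\operatorname{Re}Q\ge c_0^2/2$ on $D$. The quadratic map $Q$ is bounded, hence continuous, from $X_0^2$ to $X^3(I_3)$. Thus $\Phi$ is continuous and bounded with values in $X_0^3$, and $\mathcal F$ is compact on $\overline{\mathcal U}$.

We use the Leray–Schauder degree [5]. It is invariant under compact homotopies without fixed points on the boundary, and a nonzero degree implies a fixed point.

**Lemma 4.3.** *One can choose $R_1$ and $\kappa$ so that $\mathcal F$ has no fixed point on $\partial\mathcal U$ and $\deg(\mathrm{Id}-\mathcal F,\mathcal U,0)=1$.*

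*Proof.* Suppose that $(v,\sigma)\in\overline{\mathcal U}$ satisfies
$$(v,\sigma)=s\mathcal F(v,\sigma)+(1-s)(g_-,\tfrac12),\qquad0\le s\le1 .$$
We show that $(v,\sigma)\in\mathcal U$. The constants below are independent of $s$, $R_1$ and $\kappa$.

*Step 1. Integral bounds.* We have $v\ge sg_\sigma+(1-s)g_-\ge0$, so
$$u(S)\ge k_0\|v\|_{L^1}\ge2c_0\quad\text{on }I_3 .$$
By (3.5) and convexity, $\int Q\,dx=\|v\|^2\le\int\chi^2Q\,dx+1$. Hence $\int(1-\chi^2)Q\,dx\le1$. Since $Q\ge u(S)^2$, this implies $\|v\|_{L^1}\le C$ and $0<\Sigma(v)<1$. In particular, $0<\sigma<1$.

*Step 2. A bound on the real axis.* Let $w=(Q+g_\sigma^2)^{1/2}$. The Cauchy–Schwarz inequality gives
$$(w')^2\le u_r(S)^2+2\int_0^Su_{rr}^2dt+(g_\sigma')^2,$$
$$(\Phi')^2=(w'\cos\vartheta-w\vartheta'\sin\vartheta)^2\le(w')^2+w^2(\vartheta')^2 .$$
Therefore
$$(v')^2\le u_r(S)^2+2\int_0^Su_{rr}^2dt+C(1+Q).$$
When we insert this in (4.3), the integrals of $u_{rr}^2$ cancel. Step 1 bounds $u(S)Au(S)$, and we obtain
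$$AQ+C(1+Q)\ge0\quad\text{on }I_3 .$$
Test this inequality with a nonnegative cutoff supported in $I_3$ and equal to one on $I_1$. This gives $\|AQ\|_{L^1(I_1)}\le C(1+\int Q\,dx)$. Since the dimension is one, it follows that
$$\|Q\|_{C^1(I_1)}\le C(1+\|v\|^2)\le C(1+\max v)\le C\big(1+\max_{I_1}Q^{1/2}\big).$$
Thus $\|Q\|_{C^1(I_1)}\le C$, and then $\|v\|_{C^1(\mathbb R)}\le C$.

*Step 3. A bound in the rhombus.* Integration along vertical segments gives $|v|_1\le C+\kappa\ell R_1$. If $\kappa\ell R_1\le1$, then (4.2) yields
$$|v|_2\le C\big(1+|Q|_1^2+|Q|_2\big)\le C\big(1+|v|_2^{1/2}\big).$$
Hence $|v|_2\le C$. Choose $R_1$ larger than this constant and than $|g_-|_2$, and then choose $\kappa$ small. The homotopy has no fixed point on $\partial\mathcal U$. At $s=0$ it is the constant map with value $(g_-,\frac12)\in\mathcal U$, so the degree is one. ∎

We keep these values of $R_1$ and $\kappa$ from now on. Constants may depend on them.

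**Lemma 4.4.** *Let $(v,\sigma)\in\mathcal U$ be a fixed point of $\mathcal F$.*

*(i) The maximum points of $G(v)$ form a compact interval $I^*$ with $I\subset I^*\subset\Omega$.*

*(ii) Let $\delta=0$. If $\varphi\in L^\infty(\Omega)$ vanishes outside $I^*$, $\int\varphi\,dx=0$ and $\Lambda_\varphi v=0$, then $\varphi=0$.*

*Proof.* (i) By (3.5),
$$pG(v)'(r)=\int_0^r\big((1-\chi^2)Q-g_\sigma^2\big)p\,ds .$$
This function is positive to the left of $I_0$. It is negative to the right of $I_0$, because it vanishes at $r=\ell$. It is nonincreasing on $I_0$, and it vanishes on $I$ because $\sigma=\Sigma(v)$. This proves (i).

(ii) Let $\psi$ solve $A\psi=\varphi$ with $\psi=0$ to the left of $I^*$. Then $\psi'=0$ outside $I^*$. Put $w=\psi v$. Integration by parts in (3.5) gives
$$\int\psi\big(Q(v,w)-vw\big)dx=\int\varphi\,G(v,w)\,dx=\langle\Lambda_\varphi v,w\rangle=0,$$
$$\int\psi^2\big(Q(v)-v^2\big)dx=-\int(\psi^2)'\,G(v)'\,p\,dr=0 .$$
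Also $\int Q(w)\,dx=\|w\|^2$. Combining these three identities, we get
$$\int\big(\psi^2Q(v)-2\psi Q(v,w)+Q(w)\big)dx=\|\psi v-w\|^2=0 .$$
The integrand on the left is at least $(\psi e^{SA}v-e^{SA}w)^2$. So $\psi e^{SA}v=e^{SA}w$ is analytic. It vanishes near $0$, and hence everywhere. Since $e^{SA}v>0$, we conclude that $\psi=0$ and $\varphi=0$. ∎

### 4.3. An approximation operator

Let $n$ be a large real parameter, and put $\rho_n=n^{-1/2}\log n$. For $v\in L^2(\Omega)$, write $v_k=\langle v,\phi_k\rangle$ and $\hat v=\sum_{\mu_k\le n}v_k\phi_k$.

**Lemma 4.5.** *There are bounded linear operators $\Pi_n$ from $\{f\in X_0^3:f=0\text{ on }\mathbb R\setminus I_1\}$ to $X_0^3$ with the following properties. If $|f|_3\le1$ and $v=\Pi_nf$, then, with constants independent of $n$:*

*(a) $|v-f|_2\le C\rho_n$;*

*(b) $|v-f|\le C\rho_ne^{-cnd^2}$ on $I$;*

*(c) $\|e^{-\delta A}\hat v\|_V\le C$ for $0\le\delta\le c/n$, and $|e^{tA}(v-\hat v)|\le Ce^{-cn}$ on $\Omega$ for all $t\ge0$.*

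*Proof. Step 1. A weighted Cauchy integral.* Put $t=1/(4n)$ and $h=f''-\Gamma_tf''$. By (4.1), $|h|_0\le Cn^{-1/2}$.

For a point $\zeta=a\pm i\kappa d(a)$ of $\partial D$ other than a vertex, set
$$\xi=a-\kappa^2d(a)d'(a),\qquad q(z,\zeta)=(\zeta-\xi)^2-(z-\xi)^2 .$$
Let $z=r+iy$ and $s=d'(a)(r-a)$. A direct computation, using $d'(a)=\pm1$, gives
$$\operatorname{Re}q=y^2-\kappa^2(d(a)+s)^2-(1-\kappa^2)s^2\le y^2-\kappa^2d(r)^2.\tag{4.5}$$
The inequality holds because $d$ is concave on $I$ and zero outside $I$. Define
$$Z(z)=\frac1{2\pi i}\oint_{\partial D}h(\zeta)\,\frac{1-e^{nq(z,\zeta)}}{\zeta-z}\,d\zeta .$$
This function is entire, since $q(\zeta,\zeta)=0$. It is real on $\mathbb R$ by symmetry.

For $|z|\le3\ell$, the fraction is bounded by $C\min(n,|\zeta-z|^{-1})\max(1,|e^{nq}|)$. Hence, in that disc,
$$|Z(z)|\le C\rho_n\exp\big(n(y^2-\kappa^2d(r)^2)_+\big).\tag{4.6}$$
We also have
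$$|Z-h|\le C\rho_ne^{-n\kappa^2d^2}\quad\text{on }I.\tag{4.7}$$
Where $d\ge1/n$, this follows from Cauchy's formula for $h$ and (4.5). Where $d<1/n$, it follows from (4.6).

*Step 2. Definition of $\Pi_n$.* Let $F$ be the entire function with $F''=\Gamma_tf''+Z$ that has the same value and derivative as $f$ at $r_0$. Then $(F-f)''=Z-h$. Integrate (4.6) and (4.7) from $r_0$, and note that $d$ decreases away from $r_0$. We obtain
$$|F-f|_2\le C\rho_n,\qquad|F-f|\le C\rho_ne^{-n\kappa^2d^2}\ \text{ on }I,\qquad|F(z)|\le Ce^{ny^2}\ \text{ for }|z|\le3\ell .$$

Choose smooth cutoffs $\psi,\tilde\psi$ with values in $[0,1]$. The first is supported in $I_2$ and equals one near $I_1$. The second is supported in $I_3$ and equals one on an interval $[a_1,a_2]$ containing $I_2$ in its interior. Put
$$\psi_n=\Gamma_t\psi,\qquad v=\Pi_nf=\tilde\psi\,\psi_nF .$$
Then $v-f=\tilde\psi\psi_n(F-f)+(\psi_n-\psi)f$. By (4.1), $|\psi_n-\psi|_2\le Cn^{-1/2}$. The Gaussian tail bound gives $|\psi_n-1|\le e^{-cn}$ on $I$. This proves (a) and (b).

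*Step 3. The eigenfunction coefficients.* The same tail bound gives
$$|\psi_nF(z)|\le C\exp\big(2ny^2-n\operatorname{dist}(r,I_2)^2\big),\qquad|z|\le3\ell.\tag{4.8}$$
Up to $O(e^{-cn})$, the coefficient $v_k$ is therefore the real part of $\int_{a_1}^{a_2}\psi_nF\phi_k^+p\,dr$.

Move this path up to the height $y=y_1\min(1,\mu_k/n)$. Here $y_1\le1/4$ is fixed so small that the vertical sides contribute $O(e^{-cn})$. By (3.2), the horizontal side contributes $O(e^{2ny^2-\mu_ky})=O(e^{-\mu_ky/2})$. Thus
$$|v_k|\le C\exp\big(-c\min(\mu_k^2/n,\,n)\big).\tag{4.9}$$

By (a), we also have $|v_k|\le Ck^{-2}$. A weighted geometric mean gives $|v_k|\le Ck^{-7/4}e^{-c\mu_k^2/n}$ for $\mu_k\le n$, with a smaller $c$. For $\delta\le c/n$ we get $\|e^{-\delta A}\hat v\|_V^2\le C\sum k^{-3/2}$, which is the first part of (c).

Finally, (4.8) and Cauchy's estimates on discs of radius $n^{-1/2}$ give $\|A^jv\|\le C_jn^j$. Hence $|v_k|\le C_jn^jk^{-2j}$. Take the geometric mean with (4.9), with $j>\nu+2$, and use (3.1). This yields $\sum_{\mu_k>n}|v_k|\sup|\phi_k|\le Ce^{-cn}$ and completes (c). ∎

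### 4.4. The oscillating problem

*Proof of Proposition 4.1.* Let $r_1<\dots<r_m$ be the endpoints of the intervals of $\omega$, so that $m$ is even. Assume that $n$ is large and $m\le c_1n$, where $c_1\in(0,1]$ will be chosen small. No constant below depends on $n$, $m$ or the points $r_j$.

*Step 1. A profile with the required signs.* On $D$, set
$$\varpi(z)=\Big(\frac{z-r_-}{r_+-z}\Big)^{40},\qquad b_j(z)=\frac{\varpi(z)-\varpi(r_j)}{\varpi(z)+\varpi(r_j)},\qquad B=\prod_{j=1}^mb_j .$$
We have $B(r_\pm)=1$, and we extend $B$ by one on $\mathbb R\setminus I$. On the real line, $\{B<0\}=\omega$.

In $D$ we have $|\arg\varpi|\le80\kappa<\pi/4$. With $d=d(\operatorname{Re}z)$, it follows that
$$|b_j|\le e^{-cd^{40}},\qquad|b_j^{(i)}|\le Cd^{40-i}\quad(1\le i\le5).$$
Apply Leibniz's rule and group the terms by the number $l$ of differentiated factors. This gives
$$|B^{(i)}|\le C\sum_{l=1}^im^ld^{40l-i}e^{-cmd^{40}}\le Cm^{i/40}.$$
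So $B\in X^5(\mathbb R)$ and $|B|_5\le Cn^{1/8}$.

On $K_1$ we have $|b_j|\ge c|r-r_j|$. On $I\setminus K_1$ we have $|b_j|\ge c$ and $1-|b_j|\le Cd^2$. Therefore
$$|B|\ge c^m\prod_j|r-r_j|\ \text{ on }K_1,\qquad B\ge e^{-Cmd^2}\ \text{ on }I\setminus K_1.\tag{4.10}$$

*Step 2. The perturbed fixed point.* We add an unknown real polynomial $P$ of degree less than $m$, which will place the endpoints exactly. Its norm is $\|P\|_*=\max_{|z|\le2\ell}|P|$. For $(v,\sigma)\in\overline{\mathcal U}$ and $\|P\|_*\le2\rho_n$, put
$$\Theta=P-n^{-1/4}B,\qquad\tilde\Phi=\chi\sqrt{Q(v)+g_\sigma^2-A\Theta},$$
$$G_*=(G(v)-\Theta)(r_0),\qquad\mathcal E=G(\hat v)-G_*-\Theta .$$
Since $|\Theta|_5\le Cn^{-1/8}$, the function $\tilde\Phi$ is well defined and $|\tilde\Phi-\Phi|_3\le Cn^{-1/8}$.

Let $\mathcal L$ denote Lagrange interpolation at $r_1,\dots,r_m$. Let $\mathcal R$ be the radial retraction onto the ball $\|P\|_*\le\rho_n$. Define the compact map
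$$\mathcal F_n(v,\sigma,P)=\Big(\Pi_n\tilde\Phi,\ \ \sigma+\int_0^{r_0}\big(Q(v)-(\Pi_n\tilde\Phi)^2\big)p\,dr-(p\Theta')(r_0),\ \ \mathcal R(-\mathcal L\mathcal E)\Big).$$
Note that $\sigma+\int_0^{r_0}(Q-\Phi^2)p\,dr=\Sigma(v)$. By Lemma 4.5(a), the first two components of $\mathcal F_n$ differ from $\mathcal F$ by $O(n^{-1/8})$ in $X_0^2\times\mathbb R$.

By Lemma 4.3 and compactness, $\mathrm{Id}-\mathcal F$ is bounded away from zero on $\partial\mathcal U$. The third component of $\mathcal F_n$ has norm at most $\rho_n$. For large $n$, the linear homotopy from $(\mathcal F,0)$ to $\mathcal F_n$ therefore has no fixed point on the boundary of $\mathcal U\times\{\|P\|_*<2\rho_n\}$. The degree is one, so $\mathcal F_n$ has a fixed point $(v,\sigma,P)$.

*Step 3. The shape of $G(v)$.* The second fixed point equation and (3.5) give $(G(v)-\Theta)'(r_0)=0$. On $I$ we have $A(G(v)-\Theta)=\tilde\Phi^2-v^2$. Integrating from $r_0$ and using Lemma 4.5(b), we find
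$$|G(v)-G_*-\Theta|+|(G(v)-\Theta)'|\le C\rho_ne^{-cnd^2}\quad\text{on }I.\tag{4.11}$$
In particular, $G(v)(r_\pm)=G_*-n^{-1/4}+O(\rho_n)$ and $G(v)'(r_\pm)=O(\rho_n)$.

Outside $I$, Lemma 4.5(a) gives
$$Q(v)-v^2=(1-\chi^2)Q(v)-g_\sigma^2+O(\rho_n)\mathbf 1_{I_3}.$$
Integrate this from $0$ for points to the left of $I_0$, and from $r_-$ for the other points of $(0,r_-)$. In both cases, (3.5) gives $G(v)'\ge-C\rho_n$. In the same way, $G(v)'\le C\rho_n$ on $(r_+,\ell)$. Hence
$$G(v)\le G_*-n^{-1/4}+C\rho_n\quad\text{on }\Omega\setminus I .$$

It follows that $G(v)$ is uniformly bounded on $\Omega$. Lemma 4.5(c) then gives $|G(\hat v)-G(v)|\le Ce^{-cn}$ on $\Omega$. Since $\rho_n=o(n^{-1/4})$, we conclude that
$$G(\hat v)<G_*\ \text{ on }\Omega\setminus I,\qquad|\mathcal E|\le C\rho_ne^{-cnd^2}\ \text{ on }I.\tag{4.12}$$

*Step 4. The exact level set.* The function $\mathcal E$ is holomorphic inside $D$, and $|\mathcal E|\le e^{Cn}$ there by (3.1). On $K_1$ it is $O(e^{-cn})$.

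Apply the two-constants theorem in $\operatorname{int}D\setminus K_1$. It bounds $\log|\mathcal E|$ by the average of the logarithms of these two bounds, weighted by harmonic measure. The harmonic measure of $K_1$ tends to one at $K_1$. So $|\mathcal E|\le Ce^{-cn}$, with a smaller $c$, on a complex neighborhood of $K_1$ independent of $n$.

Cauchy's estimates now give $|\mathcal E^{(j)}|/j!\le C^{j+1}e^{-cn}$ on $K_1$. Newton's interpolation formula, its remainder formula and (4.10) yield
$$\|\mathcal L\mathcal E\|_*\le C^me^{-cn},\qquad|\mathcal E-\mathcal L\mathcal E|\le C^me^{-cn}|B|\ \text{ on }K_1 .$$
Choose $c_1$ so small that $C^me^{-cn}\le e^{-cn/2}$. Then $\|\mathcal L\mathcal E\|_*<\rho_n$, so the retraction is inactive and $P=-\mathcal L\mathcal E$. Therefore
$$G(\hat v)-G_*=-n^{-1/4}B+(\mathcal E-\mathcal L\mathcal E).$$
On $I\setminus K_1$, the last term is $O(\rho_ne^{-cnd^2})$ by (4.12). After decreasing $c_1$, (4.10) shows that it is $O(\rho_nB)$ there. Thus it is $O(\rho_n|B|)$ on all of $I$, and $G(\hat v)-G_*$ has the sign of $-B$ on $I$. Together with (4.12), this proves $\{G(\hat v)>G_*\}=\omega$.

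*Step 5. The choice of $n$.* Take $n=c_2/\delta$, where $c_2$ is the constant $c$ of Lemma 4.5(c). If $1\le m/2\le c/\delta$ with $c$ small enough, then $n$ is large and $m\le c_1n$, as required.

Put $\eta=e^{-\delta A}\hat v$. Then $G_\delta(\eta)=G(\hat v)$ and $\|\eta\|_V\le C$. Since $e^{SA}v>c_0$ on $I_3$, the norm $\|v\|$ is bounded below. Hence so is $\|\eta\|\ge\|\hat v\|\ge\|v\|-Ce^{-cn}$. ∎

## 5. Proofs of Theorems 2.1 and 2.3

*Proof of Theorem 2.1.* (i) Let $\pi$ and $H$ be as in Lemma 3.2, and put $M=\int\|\eta\|^2d\pi>0$.

Split $y_d$ into a finite sum of eigenfunctions and a remainder of norm at most $\varepsilon_0/2$. This gives
$$\langle y_d,\eta\rangle\le\tfrac{\varepsilon_0}2\|\eta\|+C\|E\eta\| .$$
If $\|y_d\|_V\le R$, we may cut at $\mu_k=2R/\varepsilon_0$, so $C$ depends on $y_d$ only through $R$. By (3.4), $\|\eta\|\le C\|E\eta\|$ for $\pi$-almost every $\eta$. Since $S+\delta\le T$, it follows that
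$$\int_\Omega H\,dx\ge S\int\|E\eta\|^2d\pi\ge cM.\tag{5.1}$$

By (3.1), $H=r^{2\gamma}F$ with $F$ entire. For $|z|\le4\ell$,
$$|F(z)|\le CM\Big(\sum_kk^{\nu+1/2}e^{4\ell\mu_k-\delta\mu_k^2}\Big)^2\le Me^{C/\delta}.$$
Thus $H'=r^{2\gamma-1}F_1$, where $F_1=2\gamma F+zF'$ is entire and $|F_1|\le Me^{C/\delta}$ for $|z|\le3\ell$. Since $H(\ell)=0$,
$$\int_\Omega H\,dx=-\int_0^\ell(r/\ell)^\ell\,r^{2\gamma-1}F_1(r)\,dr .$$
By (5.1), there is $r_*\in[0,\ell]$ with $|F_1(r_*)|\ge cM$. Jensen's formula on the disc $|z-r_*|\le2\ell$ shows that $F_1$ has at most $C/\delta$ zeros in $[0,\ell]$.

So $\Omega$ splits into at most $C/\delta$ intervals on which $H$ is strictly monotone. In particular, every level set of $H$ is finite. The integral $\int\beta H\,dx$ then has a unique maximizer in $\mathcal B$, namely the characteristic function of an upper level set of $H$ in $\Omega_1$. This set consists of at most $C/\delta$ intervals. By Lemmas 3.1(ii) and 3.2, it is the unique solution of both $(\mathbf{ROP}_\delta)$ and $(\mathbf{OP}_\delta)$.

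(ii) After a change on a null set, $\omega$ is a union of open intervals with disjoint closures. Take $\eta$ from Proposition 4.1 and put $w=\eta/\|\eta\|$. Then $\|w\|_V$ is bounded independently of $\delta$ and $\omega$. Since $\omega$ is an upper level set of $G_\delta(w)$, the function $\mathbf 1_\omega$ maximizes $\int\beta G_\delta(w)\,dx$. Lemma 3.3 provides the target, and (i) gives uniqueness. ∎

*Proof of Theorem 2.3.* (i) Choose $K$ containing the support of $\beta$. By Lemma 4.3, $\mathcal F$ has a fixed point $(v,\sigma)\in\mathcal U$, and $v$ is a nonzero element of $V$. By Lemma 4.4(i), the maximizers of $\int\tilde\beta\,G(v)\,dx$ in $\mathcal B$ are exactly the densities that vanish outside $I^*$. The density $\beta$ is one of them.

Apply Lemma 3.3 with $w=v/\|v\|$. It gives a target for which $\beta$ solves $(\mathbf{ROP}_0)$. If $\tilde\beta$ is another solution, then $\tilde\beta-\beta$ satisfies the hypotheses of Lemma 4.4(ii), so $\tilde\beta=\beta$. By Lemma 3.1(ii), the solutions of $(\mathbf{OP}_0)$ are exactly the sets whose characteristic functions solve $(\mathbf{ROP}_0)$. This proves the remaining assertions of (i).

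(ii) Let $H$ be as in Lemma 3.2. By (3.4), $H>0$ almost everywhere. The condition at $x=1$ and the energy identity give
$$G(\eta)(r)\le\frac12\|\eta\|^2\int_r^\ell\frac{ds}{p(s)},$$
so $H(r)\to0$ as $r\to\ell$.

A maximizer of $\int\beta H\,dx$ equals one on $\{H>c\}\cap\Omega_1$ and zero on $\{H<c\}$, for some constant $c$. Since $\lambda<1$ and $H>0$ almost everywhere, we must have $c>0$. Every solution of $(\mathbf{ROP}_0)$ therefore vanishes near $x=1$. ∎
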